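# A SERIES TEST FOR THE RATE OF A KERNEL ESTIMATOR OF THE MODE

Claude

*Autonomous unpublished manuscript*

Raising the order of the kernel improves the rate of convergence of the kernel estimator of the mode. This paper determines where the improvement stops. Consider Hölder continuous densities that are analytic near a unique nondegenerate mode. Allow any one kernel, of finite or infinite order, that has a square-integrable derivative and a finite absolute moment of positive order, and any nonrandom bandwidths with $a_n\to0$ and $na_n^5\to\infty$. When $n\delta_n^2$ is nondecreasing, some such choice has error $O_P(\delta_n)$ at all these densities if and only if $\sum n^{-4/3}\delta_n^{-2/3}<\infty$. In particular, no attainable rate is the best one. Eddy's truncated polynomial kernels escape this test when their degree grows like $\log n$. On classes defined by regularly growing bounds on the derivatives near the mode, they attain the best rate possible for any estimator. A fixed kernel does so if and only if the class is not quasi-analytic.

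*AMS subject classifications.* 62G05, 62G20, 30D60.

*Key words and phrases.* Mode, polynomial kernel, kernel of infinite order, quasi-analytic class.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a sample from a density $f$ that has a unique maximizer $\theta$. Following Parzen (1962), estimate $\theta$ by the smallest maximizer $\theta_n$ of

$$f_n(t)=\frac1{na_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big).\tag{1.1}$$

Write $V=\int K'^2$. The starting point is the following result of Eddy (1980), which is quoted only for comparison.

**THEOREM 1.1 (Eddy).** *Let $K$ be bounded and absolutely continuous, with $K'$ bounded and $\int(1+|x|)K'^2<\infty$. Suppose that $\int K=1$, that $\int x^\nu K=0$ for $0<\nu<p$, and that $\int|x|^{p+1}|K|<\infty$, where $p\ge2$. Let $f$ and its first $p+2$ derivatives be bounded, with $f''(\theta)\ne0$. If $na_n^5\to\infty$ and $na_n^{2p+3}$ has a finite limit, then $(na_n^3)^{1/2}(\theta_n-\theta)$ has a normal limit with variance $Vf(\theta)/f''(\theta)^2$.*

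For a given bandwidth sequence, Eddy minimized $V$ over kernels supported by $[-1,1]$ and obtained a polynomial $K_p$ of degree $p$. He then noticed that the optimization does not settle. The best bandwidth for $K_p$ calls for a kernel of higher order, and that kernel calls for a larger bandwidth. The squared error is driven down to $n^{-1+\varepsilon}$ for every $\varepsilon>0$, but no kernel on $[-1,1]$ has all orders at once.

Two questions are left. One may drop the restriction on the support and use a kernel of infinite order. Is there then a best kernel, and what takes the place of $n^{-1+\varepsilon}$? Or one may keep the polynomials and let $p$ grow with $n$. Does this achieve anything that a single kernel cannot?

The later work on the mode known to me concerns finite smoothness. Romano (1988) and Tsybakov (1990) gave minimax rates; Chacón (2020) surveys the subject. Granovsky and Müller (1991) and Yamasaki and Tanaka (2023) optimized the constant at a fixed order by restricting the sign changes of the kernel.

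For density estimation, Hall and Marron (1988) studied the choice of order. Kernels of infinite order were studied by Davis (1975), Devroye (1992), and Chacón, Montanero and Nogales (2007). The closest result is that of Golubev and Levit (1996). For densities analytic and bounded in a strip around the whole real line, kernels of sinc type are efficient, and the squared error for $f'$ has order $(\log n)^3/n$. This suggests that one kernel of infinite order should end Eddy's process. The strip condition is global, however, and it excludes the gamma, beta and lognormal densities.

Section 2 shows that the suggestion is false when smoothness is assumed near the mode. The rates attainable with a fixed kernel are exactly those for which a certain series converges, so each can be improved. Section 3 shows that the polynomials $K_p$, with $p$ of order $\log n$, attain the optimal rate. It also identifies the smoothness classes on which a fixed kernel can match them. The proofs occupy Sections 4 to 6.

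Several ideas are borrowed. The kernel constructed in Section 4 is a product of the type used by Ingham (1934). The last step of the converse adapts Beurling's proof of quasi-analyticity by propagation of smallness; see Koosis (1988, Chapter VII). Polynomials of logarithmic degree are a standard tool for estimating analytic functions (Ibragimov (2001)). In spectral approximation, fixed cut-off functions give root-exponential accuracy, while cut-offs adapted to the resolution give exponential accuracy (Tadmor (2007)). What appears to be new is a necessary and sufficient condition on the statistical rate, with a converse that covers an essentially arbitrary kernel.

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. The subscript of $a_n$ is often omitted.

## 2. Rates attainable with a fixed kernel.

Call $\theta_n$ a *fixed-kernel estimator* if $K$ does not depend on $n$, is absolutely continuous, and satisfies

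$$\int K=1,\qquad V<\infty,\qquad \int(1+|x|)^\varepsilon|K(x)|\,dx<\infty\ \text{ for some }\varepsilon\in(0,1],\tag{2.1}$$

and if the bandwidths are nonrandom and satisfy

$$a_n\to0,\qquad na_n^5\to\infty.\tag{2.2}$$

Let $\delta_n>0$. An estimator *attains* $\delta_n$ at $f$ if its error is $O_P(\delta_n)$ under $f$. The implied constant may depend on $f$.

Let $\mathcal F$ be the set of densities that are Hölder continuous on the line (of some positive order), have a unique mode $\theta$, are infinitely differentiable near $\theta$, and satisfy $f''(\theta)<0$. Two subclasses are needed.

- $\mathcal A$ consists of the members of $\mathcal F$ that are analytic near $\theta$.
- $\mathcal E\subset\mathcal A$ consists of those that are entire, have every derivative bounded on the line, and satisfy $(t-\theta)f'(t)<0$ for $t\neq\theta$.

Put

$$h_n=(n\delta_n^2)^{-1/3},\qquad S(\delta)=\sum_n\frac1n\sup_{n'\ge n}h_{n'}.\tag{2.3}$$

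If $n\delta_n^2$ is nondecreasing, then $S(\delta)=\sum n^{-4/3}\delta_n^{-2/3}$.

**THEOREM 2.1.** *The following are equivalent.*

(i) *$S(\delta)<\infty$.*

(ii) *Some fixed-kernel estimator attains $\delta_n$ at every $f\in\mathcal A$.*

(iii) *Some fixed-kernel estimator attains $\delta_n$ at every $f\in\mathcal E$.*

*If (i) holds, the estimator can be chosen so that $(na_n^3)^{-1/2}\le\delta_n$ for $n\ge3$ and, for every $f\in\mathcal A$,*

$$(na_n^3)^{1/2}(\theta_n-\theta)\to_D N\big(0,\,Vf(\theta)/f''(\theta)^2\big).\tag{2.4}$$

*If (i) fails, then for every countable collection of fixed-kernel estimators there is one $f\in\mathcal E$ at which none of them attains $\delta_n$.*

The converse runs as follows. The variance forces $a_n\ge ch_n$. The bias forces the Fourier transform of $K$ to be nearly $1$ close to the origin. It also forces the transform to be well approximated by an entire function of exponential type $O(1/a_n)$. Each sample size then extends the interval on which the transform is nearly $1$ by a length of order $a_n\log n$. If the series diverges, these lengths cover the half-line, which is impossible for an integrable kernel. The details are in Section 4.

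**COROLLARY 2.2.** *If a fixed-kernel estimator attains $\delta_n$ throughout $\mathcal A$, then another attains some $\delta_n'=o(\delta_n)$ throughout $\mathcal A$. The rate given by*

$$\delta_n^2=n^{-1}(\log n)^3(\log\log n)^s$$

*is attained throughout $\mathcal A$ by a fixed-kernel estimator if and only if $s>3$.*

**PROOF.** Suppose $S(\delta)<\infty$. In the notation of (4.1) below, $\sum2^jH_j<\infty$. Choose $w_j\to\infty$ with $\sum2^jw_jH_j<\infty$, and put $\delta_n'=w_j^{-3/2}\delta_n$ for $n\in I_j$. Then $S(\delta')<\infty$. The second assertion is the convergence test for $\sum[n\log n(\log\log n)^{s/3}]^{-1}$. ∎

Some comments on the assumptions may be useful. Conditions (2.1) and (2.2) are weaker than those of Theorem 1.1. They require no symmetry, vanishing moments or bounded support, although they exclude discontinuous kernels and the nonintegrable sinc kernel. The densities in $\mathcal E$ satisfy Eddy's conditions for every $p$, so the obstruction does not depend on any singularity of $f$. They need not obey a common bound in a strip, and so there is no conflict with Golubev and Levit.

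The last assertion of the theorem allows the kernel and bandwidths to be picked from a countable list with knowledge of $f$. Nothing is claimed about bandwidths that depend arbitrarily on $f$ or on the data. These raise a different question, since a bandwidth tuned to $f$ can cancel the bias exactly (Sain and Scott (2002)).

## 3. Optimization with growing degree.

Let $P_\nu$ be the Legendre polynomials. For even $p$, Eddy's kernel is

$$K_p(x)=-\tfrac12P_p(0)\,(1-x^2)\,\frac{P_p'(x)}x,\qquad|x|\le1,\tag{3.1}$$

and is zero elsewhere. This form is rederived in Section 5; see Müller (1984) for related families.

To cover all degrees of infinite smoothness at once, let $\mu_1,\mu_2,\dots$ satisfy

$$\nu\le\mu_\nu\le\mu_{\nu+1},\qquad\mu_{2\nu}\le D\mu_\nu\tag{3.2}$$

for some $D\ge2$. For $\eta>0$, let $\mathcal F(\mu,\eta)$ consist of those $f\in\mathcal F$ for which

$$\sup_{|t-\theta|\le\eta}|f^{(\nu)}(t)|\le C_f\,\mu_\nu^\nu,\qquad\nu\ge1,$$

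for some finite $C_f$. By Cauchy's estimates, each of these classes contains $\mathcal E$, and each $f\in\mathcal A$ lies in one of them with $\mu_\nu=A\nu$. By the Denjoy–Carleman theorem (Hörmander (1983, Section 1.3)), the functions obeying such derivative bounds form a quasi-analytic class exactly when $\sum1/\mu_\nu=\infty$. Put

$$r_n=\big(\mu_{\lceil\log n\rceil}^3/n\big)^{1/2},\qquad p=p_n=2\lceil\log n\rceil .$$

**THEOREM 3.1.** *Let $\mu$ satisfy (3.2) and let $\eta>0$.*

(a) *Use the kernel $K_p$ with $a_n=c_0p/\mu_{p+1}$, where $0<c_0\le\min(\eta/2,e^{-2})$. Then for every $f\in\mathcal F(\mu,\eta)$,*

$$\big(3\pi c_0^3\,n/\mu_{p+1}^3\big)^{1/2}(\theta_n-\theta)\to_D N\big(0,\,f(\theta)/f''(\theta)^2\big).$$

*In particular, this estimator attains $r_n$ throughout the class.*

(b) *If $\liminf\delta_n/r_n=0$, no estimator of any kind attains $\delta_n$ throughout $\mathcal F(\mu,\eta)$.*

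(c) *If $\delta_n\ge r_n$, some fixed-kernel estimator attains $\delta_n$ throughout $\mathcal F(\mu,\eta)$ if and only if $S(\delta)<\infty$. In particular, a fixed-kernel estimator can attain the optimal rate $r_n$ if and only if $\sum1/\mu_\nu<\infty$.*

(d) *If $n\delta_n^2/(\log n)^3\to\infty$, the kernel $K_p$ with $a_n=\max(ph_n,1/p)$ attains $\delta_n$ throughout $\mathcal A$.*

Table 3.1 gives examples. In its first line the bandwidth of part (a) does not tend to zero, and the bias is removed by the degree alone.

**TABLE 3.1.** *Optimal rates on $\mathcal F(\mu,\eta)$*

| $\mu_\nu$ | order of $nr_n^2$ | attained by $K_{p_n}$ | attained by a fixed kernel |
|---|---|---|---|
| $\nu$ | $(\log n)^3$ | yes | no |
| $\nu\log(e\nu)$ | $(\log n)^3(\log\log n)^3$ | yes | no |
| $\nu\log^s(e\nu)$, $s>1$ | $(\log n)^3(\log\log n)^{3s}$ | yes | yes |
| $\nu^s$, $s>1$ | $(\log n)^{3s}$ | yes | yes |

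Thus on $\mathcal A$ the process that Eddy observed has no last kernel, even among kernels of infinite order. His own polynomials, with their degree allowed to grow, reach rates that no single kernel can.

## 4. Proof of Theorem 2.1.

For $j\ge0$ let $I_j=\{n:2^j\le\log n<2^{j+1}\}$ and $H_j=\max_{n\in I_j}h_n$. The sum of $1/n$ over $I_j$ has exact order $2^j$. For $n\in I_j$,

$$H_{j+1}\le\sup_{n'\ge n}h_{n'}\le\sum_{l\ge j}H_l .$$

Hence

$$S(\delta)<\infty\iff\sum_j2^jH_j<\infty.\tag{4.1}$$

Write $N_j=2^{j+2}$, so that $N_j>2\log n$ on $I_j$. Write $k(y)=a^{-1}K(y/a)$ and $\bar f_n=Ef_n=k*f$.

**LEMMA 4.1.** *Suppose that $\sum2^j\alpha_j<\infty$ and $\alpha_j\ge c2^{-Cj}$. Let $a_n=\alpha_j$ for $n\in I_j$. There is a kernel satisfying (2.1), and depending only on $(\alpha_j)$, such that (2.4) holds whenever $f\in\mathcal F(\mu,\eta)$ and $\alpha_j\mu_{N_j}\le1/4$ for all large $j$.*

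**PROOF.** Choose $w_j\to\infty$ so slowly that $\lambda_j=w_j\alpha_j$ satisfies $B=\sum N_j\lambda_j<\infty$. Define

$$K(x)=\frac{\sin(B+1)x}{\pi x}\prod_{j\ge0}\Big(\frac{\sin\lambda_jx}{\lambda_jx}\Big)^{N_j}.$$

The product is the characteristic function of a sum $W$ of independent uniform variables, and $|W|\le B$. So $K$ has Fourier transform $P(|u-W|\le B+1)$. This lies in $[0,1]$, equals $1$ for $|u|\le1$, and has compact support. Since $K$ also decays faster than every power, it is a Schwartz function.

The bound $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ gives $|K(z)|\le C(\lambda_j|z|)^{-N_j}$ for $|\operatorname{Im}z|\le1$, uniformly in $j$. By Cauchy's estimate,

$$|K'(x)|\le C(\lambda_j|x|/2)^{-N_j},\qquad|x|\ge2.\tag{4.2}$$

We apply Lemma 6.1. Since $a\to0$, $a\ge c(\log n)^{-C}$, and $f$ is uniformly continuous, only (6.3) needs checking.

Let $n\in I_j$ and $N=N_j$. Convolve the indicator of $\{|t-\theta|\le3\eta/4\}$ with $N+1$ uniform densities of half-width $\eta/[4(N+1)]$. This gives the usual Ehrenpreis cut-off $\chi$. It equals $1$ for $|t-\theta|\le\eta/2$, vanishes for $|t-\theta|\ge\eta$, and has $|\chi^{(\nu)}|\le(8N/\eta)^\nu$ for $\nu\le N$.

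By Leibniz's rule, $|(\chi f)^{(N)}|\le C(\mu_N+8N/\eta)^N$. The Fourier transform of $\chi f$ at $\omega$ is therefore at most $C(\mu_N+8N/\eta)^N|\omega|^{-N}$ in modulus. Only frequencies $|\omega|>1/a$ contribute to $k*(\chi f)-\chi f$. Since $aN\to0$, for large $n$

$$\sup|(k*(\chi f))'-(\chi f)'|\le Ca^{-2}(a\mu_N+8aN/\eta)^N\le Ca^{-2}e^{-N}.$$

For $|t-\theta|\le\eta/4$ and large $n$, (4.2) gives

$$|(k*((1-\chi)f))'(t)|\le\sup_{|y|\ge\eta/4}|k'(y)|\le Ca^{-2}(w_j\eta/8)^{-N}\le Ca^{-2}e^{-N}.$$

As $e^{-N}<n^{-2}$, condition (6.3) follows. ∎

Assume (i) and take $\alpha_j=\max(H_j,4^{-j})$. If $\mu_\nu=A\nu$, then $\alpha_j\mu_{N_j}\to0$. Hence (2.4) holds throughout $\mathcal A$. Also (2.2) holds, and $a_n\ge h_n$ means that $(na_n^3)^{-1/2}\le\delta_n$. This proves (ii), which implies (iii).

The converse takes four steps. Fix a fixed-kernel estimator, and put

$$b=(na^3)^{-1/2},\qquad\Lambda_n(g)=\int k(-y)g'(y)\,dy=(k*g)'(0).$$

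**Step 1: variance and bias are separately small.** Suppose the estimator attains $\delta_n$ at some $f\in\mathcal E$ with mode $0$. We show that

$$b=O(\delta_n),\qquad\Lambda_n(f)=O(\delta_n).\tag{4.3}$$

Let $\xi=f_n-\bar f_n$ and $Y=\Lambda_n(f)+\xi'(0)$. Then $\xi'(0)/b\to_DN(0,f(0)V)$. Indeed, the variance converges by dominated convergence. Lindeberg's condition reduces to $\int K'^2\,1\{|K'|>c(na)^{1/2}\}\to0$, which holds because $na\to\infty$.

For $s>0$,

$$E\sup_{|t|\le s}|\xi(t)-\xi(0)-t\xi'(0)|\le\int_{-s}^sE|\xi'(t)-\xi'(0)|\,dt\le Csb\sup_{|x|\le s/a}\|K'(\cdot+x)-K'\|_2 .$$

Also $|\bar f_n''|\le\sup|f''|\int|K|$. So for any sequence $s=s_n$, uniformly in $|t|\le s$,

$$f_n(t)-f_n(0)=tY+O(s^2)+O_P(sb).$$

If $s/a\to0$, the last term is $o_P(sb)$, by continuity of translation in $L^2$.

Suppose that $\delta_n/s\to0$ along a subsequence. Then $\theta_n=o_P(s)$, and the inequality $f_n(\theta_n)\ge f_n(s\operatorname{sgn}Y)$ gives

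$$Y=O_P(s+b),\qquad\text{and}\qquad Y=O_P(s)+o_P(b)\ \text{ if }s/a\to0.\tag{4.4}$$

If $\delta_n/b\to0$ along a subsequence, take $s=(\delta_nb)^{1/2}$. By (2.2), $b/a\to0$, so (4.4) gives $Y/b\to_P0$. This is impossible, because $Y/b$ is a nonrandom translate of a variable with a nondegenerate limit law. Hence $b=O(\delta_n)$.

If $|\Lambda_n(f)|/\delta_n\to\infty$ along a subsequence, take $s=(\delta_n|\Lambda_n(f)|)^{1/2}$. Then (4.4) gives $\Lambda_n(f)=O(s+b)=o(|\Lambda_n(f)|)$, another contradiction. This proves (4.3).

**Step 2: the bias bound is uniform.** Let $\mathcal S$ be the space of entire functions whose restrictions to the line are real Schwartz functions. It is a Fréchet space under the norms

$$\|g\|_m=\sup_{|z|\le m}|g(z)|+|g|_m,\qquad|g|_m=\max_{\nu\le m}\sup_{x\in\mathbb R}(1+|x|)^m|g^{(\nu)}(x)|,\qquad m\ge1 .$$

Let $\mathcal S_0=\{g\in\mathcal S:g'(0)=0\}$, and let

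$$f_0(x)=\frac1{2\sqrt\pi}\int_0^1e^{-sx^2}\,ds.\tag{4.5}$$

This density belongs to $\mathcal E$. It satisfies $f_0(x)\ge c(1+|x|)^{-2}$ and $-f_0'(x)/x\ge c(1+|x|)^{-4}$. For $g\in\mathcal S_0$ we have $|g(x)|\le|g|_3(1+|x|)^{-3}$ and $|g'(x)/x|\le C|g|_3(1+|x|)^{-4}$. So for all $g$ in an open neighborhood $\mathcal U$ of $0$ in $\mathcal S_0$, the density

$$f_g=(f_0+g)\Big/\Big(1+\int g\Big)$$

belongs to $\mathcal E$ and has mode $0$.

Let $\mathcal G$ be the set of $g\in\mathcal U$ such that the estimator attains $\delta_n$ at $f_g$. We prove:

$$\text{if }\mathcal G\text{ is of second category in }\mathcal S_0,\text{ then }S(\delta)<\infty.\tag{4.6}$$

By Baire's theorem, $\mathcal U$ is not a countable union of sets of first category. So (4.6) yields both the implication from (iii) to (i) and the last assertion of the theorem.

Assume that $\mathcal G$ is of second category and fix $g_*\in\mathcal G$. By (4.3), $a_n\ge ch_n$, and the continuous linear functionals $\Lambda_n/\delta_n$ are pointwise bounded on $\mathcal G-g_*$. By the Banach–Steinhaus theorem (Rudin (1991, Theorem 2.5)) they are equicontinuous. Thus there is an $m$ such that $|\Lambda_n(g)|\le C\delta_n\|g\|_m$ on $\mathcal S_0$.

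Put $\gamma_n=\Lambda_n(ye^{-y^2})$. Subtracting $g'(0)ye^{-y^2}$ from $g$ gives

$$|\Lambda_n(g)-\gamma_ng'(0)|\le C\delta_n\|g\|_m,\qquad g\in\mathcal S.\tag{4.7}$$

With a larger $C$, this holds for complex linear combinations too.

Let $\chi$ be real and smooth, with compact support, and constant on $[-2m,2m]$. Let $\chi_\sigma\in\mathcal S$ be its convolution with the $N(0,\sigma^2)$ density. As $\sigma\to0$, $|\chi_\sigma-\chi|_m\to0$. Moreover $\chi_\sigma(z)\to\chi(0)$ uniformly for $|z|\le m$, because $\operatorname{Re}(z-y)^2\ge y^2/4$ when $|z|\le m$ and $y$ is real with $|y|\ge2m$.

Write $e_\omega(y)=e^{i\omega y}$. Apply (4.7) to $e_\omega\chi_\sigma$ and let $\sigma\to0$. For real $\omega$ this gives

$$|\Lambda_n(e_\omega\chi)-i\omega\gamma_n\chi(0)|\le C\delta_n\big\{|\chi(0)|e^{m|\omega|}+(1+|\omega|)^m|\chi|_m\big\}.\tag{4.8}$$

**Step 3: two properties of the Fourier transform.** Let

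$$\varphi(u)=\int K(x)e^{-iux}dx,\qquad\Phi(u)=iu(\varphi(u)-1).$$

Then $\Lambda_n(e_\omega)=i\omega\varphi(a\omega)$, and $|\varphi(u)-1|\le C|u|^\varepsilon$ by (2.1).

Let $J=\{j:H_j\ge4^{-j}\}$. For $j\in J$ choose $n_j\in I_j$ with $h_{n_j}=H_j$. From now on $n$ is a sufficiently large member of this sequence, and $L=\log n$. Then

$$cL^{-2}\le a\le1,\qquad\delta_n\le L^3n^{-1/2}.$$

Fix a smooth $\chi_1$ that equals $1$ on $[-2m,2m]$ and vanishes outside $[-3m,3m]$. Put $R=n^{1/(4m)}$ and $\chi_R=\chi_1(\cdot/R)$. Then $|\chi_R|_m\le Cn^{1/4}$, and by (2.1)

$$|\Lambda_n(e_\omega(1-\chi_R))|\le C(1+|\omega|)\int_{|y|>R}|k|\le C(1+|\omega|)R^{-\varepsilon}.$$

Combine this with (4.8), first for $\chi=\chi_R$ and then for $\chi=\chi_R-\chi_1$. With $\kappa=\varepsilon/(10m)$, the results are

$$|\omega|\,|\varphi(a\omega)-\gamma_n|\le n^{-2\kappa},\qquad|\omega|\le L/(4m),\tag{4.9}$$

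$$|i\omega\varphi(a\omega)-\Lambda_n(e_\omega\chi_1)|\le n^{-2\kappa},\qquad|\omega|\le L^3.\tag{4.10}$$

Taking $\omega=n^{-\kappa}$ in (4.9) shows that $|\gamma_n-1|\le Cn^{-\kappa\varepsilon}$. Put $\tau=\kappa\varepsilon/2$. Then (4.9) gives the first property:

$$|\Phi(u)|\le n^{-\tau},\qquad0\le u\le aL/(4m).\tag{4.11}$$

Next define the entire function

$$G_n(z)=a\Lambda_n(e_{z/a}\chi_1)-iz=\int k(-y)\{iz\chi_1(y)+a\chi_1'(y)\}e^{izy/a}\,dy-iz.$$

Fix $T\ge1$. For large $n$ we have $T/a\le L^3$. So (4.10) and the support of $\chi_1$ give the second property:

$$\sup_{0\le u\le T}|\Phi(u)-G_n(u)|\le n^{-\tau},\qquad|G_n(z)|\le C(1+|z|)e^{3m|\operatorname{Im}z|/a}.\tag{4.12}$$

**Step 4: propagation.** The two-constants theorem (Ransford (1995, Section 4.3)), applied to a slit disc, provides an absolute constant $\beta\in(0,1)$ with the following property. If an entire function is bounded by $M_1$ on $\{|z|\le2\}$ and by $M_0\le M_1$ on $[-1,0]$, then it is bounded by $M_0^\beta M_1^{1-\beta}$ on $[0,1]$.

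For $n=n_j$ put

$$\ell_j=\min\{1,\ \beta\tau aL/(24m)\}.$$

We claim that for large $j\in J$ and every $x\in[0,T]$,

$$|\Phi|\le n^{-\tau}\text{ on }[0,x]\quad\Longrightarrow\quad|\Phi|\le n^{-\beta\tau/4}\text{ on }[0,\min(x+\ell_j,T)].\tag{4.13}$$

By (4.11) we may increase $x$ to $\ell_j$ if it is smaller. By (4.12), $|G_n|\le2n^{-\tau}$ on $[x-\ell_j,x]$. On the disc $|z-x|\le2\ell_j$, (4.12) gives $|G_n|\le C(T+3)n^{\beta\tau/4}\le n^{\beta\tau/2}$. Hence $|G_n|\le2n^{-\beta\tau/2}$ on $[x,x+\ell_j]$. One more use of (4.12) proves (4.13).

Suppose now that $\sum2^jH_j=\infty$. The indices outside $J$ contribute a finite sum, and $\ell_j\ge\min(1,c2^jH_j)$. So $\sum_{j\in J}\ell_j=\infty$.

Choose an integer $q$ with $2^{q-1}\ge4/\beta$. The sum of the $\ell_j$ still diverges over some residue class of $J$ modulo $q$. If $j'>j$ belong to that class, then $\log n_{j'}\ge(4/\beta)\log n_j$, that is,

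$$n_{j'}^{-\beta\tau/4}\le n_j^{-\tau}.$$

Thus the conclusion of (4.13) at $j'$ supplies its hypothesis at $j$.

Given a large $j_0$, take finitely many indices $j\ge j_0$ from the class whose lengths $\ell_j$ add up to at least $T$. Apply (4.13) to them in decreasing order, starting from $x=0$. The result is

$$\sup_{[0,T]}|\Phi|\le\exp(-2^{j_0}\beta\tau/4).$$

Since $j_0$ and $T$ are arbitrary, $\varphi=1$ on $[0,\infty)$. This contradicts the Riemann–Lebesgue lemma. So $\sum2^jH_j<\infty$, which proves (4.6) and the theorem. ∎

## 5. Proof of Theorem 3.1.

**The polynomials.** Let $K$ be absolutely continuous and supported by $[-1,1]$. The conditions $\int K=1$ and $\int x^\nu K=0$ for $0<\nu<p$ say that $\int K'Q=-Q'(0)$ for all polynomials $Q$ of degree at most $p$. Since $P_p'(0)=0$ for even $p$, the solution with least $V$ is given by

$$K_p'=-\sum_{\nu<p}(\nu+\tfrac12)P_\nu'(0)P_\nu,\qquad V_p=\sum_{\nu<p}(\nu+\tfrac12)P_\nu'(0)^2\sim\frac{p^3}{3\pi}.\tag{5.1}$$

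Here we used that $P_\nu'(0)^2$ vanishes for even $\nu$ and is asymptotic to $2\nu/\pi$ for odd $\nu$.

The polynomial $xK_p$ has degree $p+1$, vanishes at $\pm1$, and is orthogonal to all polynomials of degree at most $p-2$. So it is a multiple of $(1-x^2)P_p'$. Comparing leading coefficients with (5.1), and using $P_{p-1}'(0)=-pP_p(0)$, gives (3.1). The standard Legendre identities then give

$$xK_p=-\tfrac12pP_p(0)(P_{p-1}-xP_p),\qquad(xK_p)'=\tfrac12p(p+1)P_p(0)P_p .\tag{5.2}$$

Recall that $|P_\nu(x)|\le C\nu^{-1/2}(1-x^2)^{-1/4}$ (Szegő (1975, Theorem 7.3.3)). The first identity in (5.2) gives $|xK_p(x)|\le C(1-x^2)^{-1/4}$. The second gives $|K_p(x)|\le Cp$ for $|x|\le1/2$. Hence $\int K_p^2=O(p)$, and using the second identity once more,

$$\int|K_p|=O(\log p),\qquad\int x^2K_p'^2=O(p^2).\tag{5.3}$$

**Parts (a) and (d).** Let $f\in\mathcal F(\mu,\eta)$, and suppose that for large $n$

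$$cp^{-C}\le a\le\eta/2,\qquad a\mu_{p+1}/p\le e^{-2}.\tag{5.4}$$

We check the conditions of Lemma 6.1 for $k_n=a^{-1}K_p(\cdot/a)$.

By (5.1) and Markov's inequality for polynomials, $K_p'$ and $K_p''$ are bounded on $(-1,1)$ by a power of $p$. This gives (6.1).

Let $\zeta\in(0,1]$ be a Hölder exponent of $f$. The kernel reproduces polynomials of degree less than $p$. So Jackson's theorem and (5.3) give $\sup|\bar f_n-f|\le C(a/p)^\zeta\log p\to0$, which is (6.2).

For $|t-\theta|\le\eta/4$, Taylor's theorem gives

$$|\bar f_n'(t)-f'(t)|\le C\log p\;\frac{a^p\mu_{p+1}^{p+1}}{p!}\le C\mu_{p+1}e^{-p}\log p .$$

Since $\mu_\nu$ grows at most polynomially and $e^{-p}\le n^{-2}$, this gives (6.3).

Finally $v_n=V_p/a^3\to\infty$, and $\int y^2k_n'^2/v_n=O(a^2/p)\to0$ by (5.3). This gives (6.4).

The bandwidth in (a) satisfies (5.4) and has $v_n\sim\mu_{p+1}^3/(3\pi c_0^3)$, which proves (a). The bandwidth in (d) tends to zero. It therefore satisfies (5.4) for every $\eta$ and every sequence $\mu_\nu=A\nu$, and $v_n/n=O(\delta_n^2)$. This proves (d).

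**Part (b).** Let $\mathcal B$ be the Banach space of smooth $g$ with $\int g=0$ and finite norm

$$\|g\|=\sup_x(1+x^2)|g(x)|+\sup_{\nu\ge1}\mu_\nu^{-\nu}\sup_x|g^{(\nu)}(x)| .$$

Take $f_0$ from (4.5). For $g$ in a small closed ball about $0$, the density $f_0+g$ lies in $\mathcal F(\mu,\eta)$ and exceeds $f_0/2$. Its second derivative is bounded uniformly in $g$, and its mode $\theta(g)$ is continuous in $g$.

Suppose an estimator $\tilde\theta_n$ attains $\delta_n$ at all these densities. The sets

$$A_M=\{g:P_{f_0+g}(|\tilde\theta_n-\theta(g)|\le M\delta_n)\ge0.9\ \text{ for all }n\ge M\},\qquad M=1,2,\dots,$$

are closed and cover the ball. By Baire's theorem one of them contains an open ball of $\mathcal B$. Let $g$ be its center, and put $f=f_0+g$ and $\theta=\theta(g)$.

Let $N=\lceil\log n\rceil$. Choose an odd real Schwartz function $\psi$ with $\psi'(0)\ne0$ whose Fourier transform is supported by $[-\rho,\rho]$, where $\rho\le1$. Put

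$$g_n(x)=c_1(\mu_N/n)^{1/2}\,\psi(\mu_N(x-\theta)).$$

Bernstein's inequality gives $|g_n^{(\nu)}|\le C(\mu_N/n)^{1/2}(\rho\mu_N)^\nu$. For $\nu\ge N$ we have $(\rho\mu_N/\mu_\nu)^\nu\le1$. For $\nu<N$, (3.2) gives $\mu_N/\mu_\nu\le D(N/\nu)^s$ with $s=\log_2D$. So if $\rho$ is small enough,

$$(\rho\mu_N/\mu_\nu)^\nu\le\exp\{s(\rho D)^{1/s}N\}\le Cn^{1/4}.$$

Hence $\|g_n\|\to0$, and $g+g_n\in A_M$ for large $n$.

Next, $n\int g_n^2/f\le Cc_1^2$. For small $c_1$, the laws of the sample under $f$ and $f+g_n$ are therefore within $1/2$ in total variation. On the other hand, $(f+g_n)'(\theta)=c_1\psi'(0)r_n$, so the two modes are at least $cr_n$ apart. Along a subsequence this exceeds $2M\delta_n$. The definition of $A_M$ then forces the total variation distance to be at least $0.8$. This contradiction proves (b).

**Part (c).** Necessity follows from Theorem 2.1, since $\mathcal E\subset\mathcal F(\mu,\eta)$. Conversely, $\delta_n\ge r_n$ implies $H_j\le1/\mu_{2^j}\le D^2/\mu_{N_j}$. Also $\mu_{N_j}\le\mu_1D^{j+2}$. If $S(\delta)<\infty$, Lemma 4.1 therefore applies with $\alpha_j=c\max\{H_j,(2D)^{-j}\}$ for small $c$, and it gives the rate $\delta_n$.

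When $\delta_n=r_n$ we have $1/\mu_{2^{j+1}}\le H_j\le1/\mu_{2^j}$. By (4.1) and Cauchy's condensation test, $S(r)<\infty$ exactly when $\sum1/\mu_\nu<\infty$. ∎

## 6. Asymptotic normality with varying kernels.

It remains to prove the limit theorem used above. It applies to the global maximizer. It also allows the derivative of the kernel to jump, as $K_p'$ does at $\pm1$.

**LEMMA 6.1.** *Let $f\in\mathcal F$. Let $k_n$ be integrable and absolutely continuous with $\int k_n=1$, and let $k_n'$ be right-continuous and of bounded variation. Put $f_n(t)=n^{-1}\sum k_n(t-X_i)$, $\bar f_n=k_n*f$ and $v_n=\int k_n'^2$. Suppose that*

$$\int|k_n'|+\int|dk_n'|=O((\log n)^C),\tag{6.1}$$

$$\sup|\bar f_n-f|\to0,\tag{6.2}$$

$$\bar f_n'-f'=O(n^{-1/2})\quad\text{uniformly on a neighborhood of }\theta,\tag{6.3}$$

$$v_n\to\infty,\qquad\int_{|y|>d}k_n'^2=o(v_n)\quad\text{for every }d>0.\tag{6.4}$$

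*Then the smallest maximizer $\theta_n$ of $f_n$ satisfies*

$$(n/v_n)^{1/2}(\theta_n-\theta)\to_DN\big(0,\,f(\theta)/f''(\theta)^2\big).$$

**PROOF.** Let $\Delta_n$ be the empirical distribution function minus the true one, and let $\xi=f_n-\bar f_n$. With derivatives taken from the right,

$$\xi(t)=\int\Delta_n(t-y)k_n'(y)\,dy,\qquad\xi'(t)=\int\Delta_n(t-y)\,dk_n'(y).\tag{6.5}$$

By (6.1), both are uniformly $O_P(n^{-1/2}(\log n)^C)$. A uniformly continuous density vanishes at infinity, so its unique mode is well separated. Hence (6.2) gives $\theta_n\to_P\theta$.

At the maximizer,

$$f_n'(\theta_n)\le0\le f_n'(\theta_n-).\tag{6.6}$$

With (6.3), this gives $f'(\theta_n)=O_P(n^{-1/2}(\log n)^C)$. Since $f''(\theta)<0$, we have $|\theta_n-\theta|<n^{-1/3}$ with probability tending to one.

If $U_n$ is the uniform empirical process, then $U_n(u)/(1-u)$ is a martingale. Doob's inequality and the boundedness of $f$ therefore give, uniformly in $x$,

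$$E\sup_{|t|\le n^{-1/3}}|\Delta_n(x+t)-\Delta_n(x)|\le C(n^{-1/3}/n)^{1/2}=Cn^{-2/3}.$$

By (6.5) and (6.1),

$$\sup_{|t-\theta|\le n^{-1/3}}|\xi'(t)-\xi'(\theta)|=o_P(n^{-1/2}).$$

Using (6.6) and (6.3) again,

$$\{f''(\theta)+o_P(1)\}(\theta_n-\theta)=f'(\theta_n)=-\xi'(\theta)+O_P(n^{-1/2}).$$

Finally, $\xi'(\theta)$ is an average of $n$ independent centered variables, each of size $O((\log n)^C)$. By (6.3) and (6.4), their common variance is

$$\int k_n'(y)^2f(\theta-y)\,dy-\bar f_n'(\theta)^2\sim f(\theta)v_n .$$

Lindeberg's theorem applies, and the remainder $O_P(n^{-1/2})$ is negligible because $v_n\to\infty$. ∎
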